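# Tight bounds for threshold load balancing of range-partitioned data in Peer-to-Peer systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range partitioning keeps keys in order, but updates can make the loads of the nodes uneven. Ganesan, Bawa and Garcia-Molina bound the max-min load ratio by 4.237 with a recursive algorithm. Chawachat and Fakcharoenphol obtain 7.464 without recursion: when an insertion takes a node above a threshold determined by the minimum load, that node is cut in two, and two adjacent ranges are merged to free a node for the second part.

We determine how far algorithms of this form can be improved. On 300 or more nodes, none guarantees a ratio below $2+\sqrt2\approx3.414$, even without deletions. This holds for every threshold above the minimum load and every way of choosing the cuts and merges. If nodes are cut in half, at a threshold of at least twice the minimum load, the bound is $2+\sqrt3\approx3.732$. Both bounds remain valid if the algorithm may also equalize the two rightmost nodes. With that operation, both are attained by a simple non-recursive algorithm that supports insertions and deletions. Its amortized cost is constant for every fixed ratio above $2+\sqrt2$.

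## 1 Introduction

A Peer-to-Peer (P2P) network that supports range searching usually gives each node an interval of the key space. Updates may concentrate in a few intervals, so the intervals must change over time. The quality of a load-balancing algorithm is measured by its *imbalance ratio*, the worst ratio between the maximum and minimum loads.

Ganesan, Bawa and Garcia-Molina [4] achieve the ratio 4.237 at constant amortized cost. Their algorithm is recursive, so one update can start a chain of balancing operations. Chawachat and Fakcharoenphol [2] remove the recursion. In their MinBalance operation, a node that exceeds $\alpha$ times the minimum load gives half of its keys to the minimum-loaded node, which first empties itself into its lighter neighbor. They obtain constant amortized cost with any ratio above $4+2\sqrt3\approx7.464$.

This design leaves several choices open. One could use another threshold, cut the overloaded node unevenly, or free a node by merging a different pair of ranges. We call the resulting algorithms *threshold algorithms*. We let them see all loads, remember the whole history, and equalize the last two nodes after any update. The precise definition is in Section 3.4.

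In this paper, we find the best ratio of this class.

1. **The lower bound.** On $n\ge300$ nodes, every threshold algorithm has ratio at least $2+\sqrt2$, even for insertions only. If it cuts nodes in half at a threshold of at least twice the minimum load, as MinBalance does, its ratio is at least $2+\sqrt3$ (Theorem 1).

2. **The matching algorithm.** Both ratios are attained, for insertions and deletions, by a threshold algorithm that keeps no history and makes at most one global query per update (Theorem 3). Its amortized cost is constant for every fixed ratio above $2+\sqrt2$ (Theorem 4).

Thus, with even cuts, the ratio $4+2\sqrt3$ can be halved and cannot be reduced further. The resulting ratio is smaller than that of the recursive algorithm.

We also show that abandoning the threshold gains little. Suppose that an algorithm may decide freely when to cut a node holding at least twice the minimum load. If it always frees a minimum-loaded node and never cuts off a part below the minimum load, its ratio is at least $(3+\sqrt{13})/2\approx3.303$ (Theorem 2).

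**Overview of the techniques.** Take the minimum load as the unit, and consider even cuts at threshold $\alpha$. An adversary can force the algorithm to build consecutive nodes of load $\alpha+1$. It then overloads one of them, and its parts, until the loads read
$$\alpha+1,\quad s,\quad \alpha,\quad s,\quad \alpha,\quad s,\quad \alpha+1,\qquad\text{where } s=\alpha/2.$$
The three small ranges must eventually be merged, and only two ranges lie between them. Some node therefore reaches load $\alpha+1+s$, and the adversary arranges for the minimum to be at most $s$ at that time. The ratio is at least $\max\{\alpha+1,\,3+2/\alpha\}\ge2+\sqrt3$. Most of the proof shows that the algorithm cannot use its merges to prevent this pattern.

The algorithm replaces the lighter-neighbor rule by an asymmetric one: a departing node sends its keys to the right unless its left neighbor is light. A heavy node then needs protection on one side only, and a short invariant provides it.

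**Organization.** Section 2 discusses related work, and Section 3 gives the model and defines threshold algorithms. Section 4 proves the lower bounds. Section 5 presents the algorithm and analyzes its ratio and cost. Section 6 comments on its communication cost.

## 2 Related work

Ganesan et al. [4] and Karger and Ruhl [5] balance ordered data by moving boundaries between neighbors and by relocating nodes. The protocol in [5] is randomized and achieves a large constant ratio with high probability. Ganesan et al. also show that moving boundaries alone requires amortized cost $\Omega(n)$. That bound concerns the cost rather than the ratio.

The closest work is [2], whose model and design we use. It proves upper bounds only, and we know of no earlier lower bound on the ratio of algorithms of its form.

Smaller ratios are possible by other means. P-Ring, by Crainiceanu et al. [3], achieves $2+\epsilon$ by maintaining helper peers that share the ranges of owner peers. It is not a threshold algorithm, and our lower bound shows that no threshold algorithm can match it.

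Konrad and Tonoyan [6] study online partitioning in which old separators can be removed and new ones are placed at the current request. Their items arrive at one end of the sequence, and their objective is the maximum load.

Two ingredients of our algorithm have well-known precedents. Vöcking [7] showed that an asymmetric rule improves randomized balls-into-bins allocation. Borrowing from a neighbor after a deletion is standard in B-trees [1].

## 3 Problem setup, cost model and the algorithm of Chawachat and Fakcharoenphol

### 3.1 Problem setup

The key space is a dense ordered set, divided into $n$ consecutive ranges. The nodes holding them are named $N_1,\dots,N_n$ from left to right and are renamed when their order changes. The load $L(u)$ is the number of keys at node $u$. We write $Min$ and $Max$ for the current minimum and maximum loads. Initially, all nodes have the same positive load. Updates arrive one at a time.

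An algorithm *guarantees the ratio* $\sigma$ if there is a constant $c_0\ge0$ such that
$$Max\le\sigma\cdot Min+c_0 \tag{1}$$
after every update has been processed. In the lower bounds, $c_0$ may depend on $n$. A randomized algorithm must satisfy (1) for every outcome of its coins, so we may regard it as deterministic.

### 3.2 The cost

As in [2, 4], each update and each movement of a key between nodes costs one unit. The amortized cost is constant if every sequence of $t$ updates costs $O(t)$, independently of $n$. Our lower bounds make no assumption about the cost.

### 3.3 The algorithm of Chawachat and Fakcharoenphol

After an insertion into $u$, MinBalance finds a minimum-loaded node $v$. If $L(u)>\alpha L(v)$, then $v$ gives all its keys to its lighter neighbor and takes over half of the keys of $u$. Deletions are handled by a separate operation.

The analysis in [2] gives the ratio $\alpha+2$. It assumes $\alpha\ge1+\sqrt5$ for the insert-only ratio and $\alpha>2+2\sqrt3$ for the cost. The following example shows that the bound $\alpha+2$ is tight.

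**Proposition 1.** *For every $\alpha>2$ and $n\ge20$, MinBalance does not guarantee any ratio below $\alpha+2$.*

**Proof.** Let $m$ be large and let $A=\lfloor\alpha m\rfloor$. Bring all loads to $m$ by always inserting into a minimum-loaded node. Then bring the first seven loads to
$$A,\quad m+1,\quad A-3,\quad m+2,\quad A-1,\quad m,\quad A,$$
and all other loads to $m+3$. No balancing occurs.

Now insert into the last node until three balancing steps have occurred. The halves they create exceed $m+3$. The first step raises the fifth node to $A+m-1$. The second raises the third node to $A+m-2$, and the third raises that same node to $A+2m$. The minimum is then $m+3$. Let $m\to\infty$. ∎

### 3.4 Threshold algorithms

A *cut* divides a range into two, and a *merge* unites two adjacent ranges. A *relocation at $u$* cuts $u$ and merges two adjacent nodes other than $u$. The node freed by the merge takes one part of $u$. In the terms of [2, 4], this is one NbrAdjust followed by one Reorder.

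A **threshold algorithm** has an integer function $T$ with $T(m)>m$ for all $m\ge1$. After a key is inserted into $u$, it proceeds as follows.

1. If $L(u)\le T(Min)$, it takes no balancing step.
2. Otherwise, it takes one *balancing step*, which is a relocation at $u$. If a neighbor of $u$ has the minimum load, the step may instead move the boundary between $u$ and that neighbor.
3. In either case, it may then equalize the loads of $N_{n-1}$ and $N_n$, up to one key.

All choices may depend on the entire history. Deletions may be handled in any way. The algorithm is a **halving algorithm** if $T(m)\ge2m$ and every relocation cuts $u$ into loads that differ by at most one.

MinBalance with $\alpha\ge2$ is a halving algorithm. The alternative in item 2 covers the case in which the lighter neighbor of $v$ is $u$ itself. Item 3 is used by our algorithm, and allowing it only strengthens the lower bounds.

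## 4 The lower bounds for the insert-only case

Throughout this section, $n\ge300$ and the algorithm satisfies (1) on all insertion sequences. We may assume $3\le\sigma<4$, since increasing $\sigma$ preserves (1) and all our bounds lie between 3 and 4. The integer $m$ is sufficiently large, and $O(1)$ terms depend only on $\sigma$ and $c_0$.

### 4.1 Overview of the analysis

The adversary first makes the algorithm build six consecutive heavy nodes. It keeps a few nodes of load $m$ in reserve, so that the heavy nodes cannot be merged without violating (1). It then builds two copies of the pattern from the introduction among the heavy nodes.

Finally, it inserts keys far away until the algorithm has merged all the small ranges of one copy. The other copy keeps the minimum low at that moment.

### 4.2 The analysis of threshold algorithms

Fix a threshold algorithm, and write
$$T=T(m),\qquad H=T+m.$$
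The adversary uses three kinds of moves.

- To *fill to level $\ell$* is to insert into a minimum-loaded node until $Min\ge\ell$. This causes no balancing step, because $T(k)\ge k+1$. It terminates because equalizing two nodes does not increase $\sum_u\max\{0,\ell-L(u)\}$.
- To *raise* a node is to insert into it up to a given load. While another node keeps $Min=m$, raising to any load at most $T$ causes no balancing step.
- To *burst* a node is to insert into it until a balancing step occurs. While another node keeps $Min=m$, a node of load $L$ bursts at load $\max\{L,T\}+1$. If neither neighbor has load $m$, the step is a relocation.

The adversary begins by filling to level $m$ and raising $N_1,N_3,\dots,N_{243}$ to $T$. By (1), $T<4m$.

We call each of the 121 nodes $N_2,N_4,\dots,N_{242}$ *light* until it is merged. A neighbor of a light node will never be burst, so these neighbors always have load at least $T$. In particular, a merge removes at most one light node.

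The initial ranges of $N_{244},\dots,N_n$ form a fixed interval, the *margin*, which holds at least $57m$ keys. A node is *outer* if its range is not contained in the margin.

We will always have $Min\le T$, and hence $Max<16m$. The last three nodes therefore lie inside the margin. Consequently, equalizations and insertions into the last node create boundaries only inside the margin. The range of an outer node can be divided only when the adversary bursts that node.

**Lemma 1.** *Suppose that $Min=m$ and at least two light nodes remain. Then every outer node has load at most*
$$\min\{\sigma m+c_0,\ \sigma(T+1)/2+c_0\}.$$
*In particular, its load is less than both $2T$ and $T+2m$.*

**Proof.** The first bound is (1). The second is clear for a light node. For any other outer node, consider the continuation in which the adversary bursts a light node. This creates a part with at most $(T+1)/2$ keys and does not divide the outer node. So (1) gives the second bound.

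For large $m$, the two bounds are less than $4m$ and $2T$, respectively. Finally, $\min\{4m,2T\}\le T+2m$. ∎

In Lemmas 2 and 3, the adversary fills to level $m$ after every balancing step, and at least three light nodes remain before every step. Lemma 1 then applies after each step and its filling. All loads are at least $m$ before the step, so we obtain the following restriction.

> **(R)** An outer node of load at least $H$ is never merged, and two outer nodes of load at least $T$ are never merged with each other.

We call an outer node of load exactly $H$ a *wall*.

**Lemma 2.** *The adversary can reach a state with $Min=m$, ten light nodes and six consecutive walls. Moreover,*
$$H\le\sigma m+c_0\qquad\text{and}\qquad H\le\sigma T/2+O(1). \tag{2}$$

**Proof.** Insert into the last node, filling after every balancing step, until exactly ten light nodes remain. This must happen, because the total load is at most $n(\sigma m+c_0)$ while a light node remains.

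By (R), only two kinds of merges involve outer nodes. A light node can be merged with a node of load $T$, forming a wall. The original $N_{243}$ can also be merged once with a node in the margin.

The 111 light nodes that disappeared therefore formed 111 walls. There are 21 other outer nodes, which separate these walls into at most 22 runs. Some run has at least six walls. Lemma 1, applied to a wall, gives (2). ∎

We now choose the size $s$ of the small ranges. Let $f=(H-c_0)/\sigma$. While a wall exists, (1) forces both parts of every cut of an outer node to have at least $f$ keys. By (2), $f\le m$, and so $T\le H-f$. Define
$$s=\begin{cases}\lceil (T+1)/2\rceil&\text{for a halving algorithm,}\\[2pt] \max\{m+1,\ \lfloor H+2-2f\rfloor\}&\text{otherwise.}\end{cases}$$

The first inequality of (2) gives $T=H-m\le(1-1/\sigma)H+O(1)$. The second gives $m=H-T\le(1-2/\sigma)H+O(1)$. Hence
$$s\le\begin{cases}\dfrac{\sigma-1}{2\sigma}H+O(1)&\text{for a halving algorithm,}\\[8pt] \dfrac{\sigma-2}{\sigma}H+O(1)&\text{otherwise.}\end{cases} \tag{3}$$
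Both coefficients are below $1/2$, and $H<2T$. Thus $m<s\le T$ in both cases.

A *trap* is a sequence of seven consecutive key intervals, each contained in a single node, that hold
$$H,\quad s,\quad T,\quad s,\quad T,\quad s,\quad H$$
keys. It is *open* if at least one of its second, fourth and sixth intervals is the entire range of a node. Otherwise it is *closed*.

**Lemma 3.** *From the state of Lemma 2, the adversary can create two disjoint traps, the second of which is open.*

**Proof.** We turn three consecutive walls into an open trap with four bursts. Doing this twice takes eight balancing steps, so at least three light nodes remain before each step. By (R), the two flanking walls are never merged during the construction.

1. Burst the middle wall into parts $a,b$. Raise each to at least $m+1$.
2. Burst $a$ into parts $p_1,p_2$. Raise $p_1$ to $s$ and $p_2$ to $T$.
3. Burst $b$ into parts $b',p_5$. Raise $p_5$ to $s$.
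4. Burst $b'$ into parts $p_3,p_4$. Raise $p_3$ to $s$ and $p_4$ to $T$.

Parts are listed from left to right. At every burst, both neighbors have more than $m$ keys, so the step is a relocation.

We first check that the parts created in steps 2–4 have at most $s$ keys.

**Case 1: a halving algorithm.** The nodes $a$ and $b$ have load at most $\lceil(H+1)/2\rceil\le T$. They burst at load $T+1$, into parts of load at most $s$. The same holds for $b'$, since $s\le T$.

**Case 2: any other threshold algorithm.** The nodes $a$ and $b$ have load at most $H+1-f$. Since $T\le H-f$, they burst at load at most $H+2-f$. Each part therefore has at most $\lfloor H+2-2f\rfloor\le s$ keys. Again, the same holds for $b'$.

It remains to check that merges cannot disrupt the construction. A merge involves neither the node being burst nor a flanking wall. In steps 1 and 2, this leaves no pair to merge between the walls. In steps 3 and 4, it leaves only the pair $p_1,p_2$, whose intervals have already received all their keys.

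So we obtain a trap, and $p_3$ is still a node by itself. Building the second trap adds neither keys nor boundaries to the first. ∎

**Lemma 4.** $H\le(\sigma-1)s+c_0$.

**Proof.** Starting from Lemma 3, insert only into the last node. While a trap is open, $Min\le s\le T$, so no boundary is created in either trap and the total load is at most $n(\sigma s+c_0)$. Both traps must therefore close eventually.

A merge that closes a trap involves a node equal to one of that trap's three small intervals. Small intervals of different traps are not adjacent, so one merge cannot close both. Hence, at the end of some update, one trap is closed and the other is open. At that time $Min\le s$.

Let $p_1,\dots,p_5$ be the inner intervals of the closed trap. If $p_1$ or $p_5$ shares a node with the adjacent interval of $H$ keys, that node has load at least $H+s$. Otherwise, $p_1$ shares a node with $p_2$, and $p_5$ shares a node with $p_4$. The interval $p_3$ belongs to one of these nodes, whose load is then at least $T+2s\ge H+s$.

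In both cases, (1) gives $H+s\le\sigma s+c_0$. ∎

**Theorem 1.** *Let $n\ge300$. If a threshold algorithm guarantees the ratio $\sigma$ on all insertion sequences, then $\sigma\ge2+\sqrt2$. If it is a halving algorithm, then $\sigma\ge2+\sqrt3$.*

**Proof.** Substitute (3) into Lemma 4, divide by $H$, and let $m\to\infty$. For a halving algorithm we get $2\sigma\le(\sigma-1)^2$, that is, $(\sigma-2)^2\ge3$. Otherwise we get $\sigma\le(\sigma-1)(\sigma-2)$, that is, $(\sigma-2)^2\ge2$. ∎

### 4.3 The analysis without a threshold

A **minimum-donor algorithm** is defined like a threshold algorithm, with two changes. First, it decides freely whether to take a balancing step, provided that $L(u)\ge2\,Min$. Second, in every relocation, one of the merged nodes has the minimum load and both parts of $u$ have at least $Min$ keys. MinBalance with $\alpha\ge2$ and the algorithm of Section 5 are both of this kind.

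**Theorem 2.** *Let $n\ge300$. If a minimum-donor algorithm guarantees the ratio $\sigma$ on all insertion sequences, then $\sigma\ge(3+\sqrt{13})/2$.*

**Proof.** Once the loads are large, filling causes no balancing step, and neither does raising a node to less than $2\,Min$. The adversary can reach large loads by inserting sufficiently many keys, by (1). It can then make all loads equal to any large enough $m$ by filling.

Let $S$ be a set of pairwise non-adjacent nodes near the left end, each of load $k=Min$. The adversary can *flush* $S$ as follows. It raises all other nodes to at least $k+1$. It then inserts into a node far from $S$ and from the right end until the algorithm acts, as (1) eventually requires. The step is a relocation that merges a node of $S$ with a neighbor. This is repeated until all nodes of $S$ are merged. Afterwards $Min\le k+1$, since most nodes receive only the keys needed to reach the current level.

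Starting with all loads equal to $m$, raise $N_1,N_3,\dots,N_{11}$ to $2m-1$, and flush $\{N_2,N_6,N_{10}\}$. Each of the triples centered at these nodes becomes a pair $(B,W)$ or $(W,B)$, where $B=2m-1$ and $W=3m-1$. Consecutive pairs are separated by one node of load $m+1$.

Among the three pairs, some two consecutive ones are not $(W,B),(B,W)$ in this order. So one of the following cases occurs.

**Case 1: a node of load $m+1$ lies between two nodes of load $W$.** Flushing it creates a load of $4m$ while $Min\le m+2$. This contradicts (1).

**Case 2: up to reflection, four consecutive loads are $W,\ m+1,\ B,\ W$.** Call the two middle nodes $a$ and $b$. Keep one distant node at load $m+1$, and raise all others to at least $m+2$. Let
$$D=\lceil\sigma(m+3)+c_0\rceil-m,$$
and insert into $b$ until the algorithm acts or the load reaches $D$.

Suppose that $b$ reaches $D$ with no balancing step. Fill to level $m+2$ and flush $a$. This creates a load of at least $\min\{4m+1,\,D+m+2\}$ while $Min\le m+3$, contradicting (1).

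So $b$ is cut at load at most $D$, and the accompanying merge involves the distant node. Both parts have load at most
$$s=D-m=(\sigma-2)m+O(1).$$
Note that $m+2\le s<W$. Fill to level $s$, so that the five loads read $W,s,s,s,W$. Raise the middle one to $2s-1$, and flush its two neighbors.

Some load is now at least $\min\{W+s,\,4s-1\}$, while $Min\le s+1$. A load of $4s-1$ would contradict (1). Hence $3m\le(\sigma-1)s+O(1)$. Letting $m\to\infty$ gives $(\sigma-1)(\sigma-2)\ge3$, which is the claim. ∎

## 5 The algorithm for the general case

### 5.1 The operations

Let $n\ge2$. Fix $\alpha$ with $1+\sqrt2\le\alpha\le1+\sqrt3$, and put $\theta=1-(\alpha+1)/\alpha^2$. Then
$$\frac1\alpha\le\theta\le\frac12,\qquad(1-\theta)\alpha^2=\alpha+1,\qquad\alpha(\alpha-1)\ge\alpha+1. \tag{4}$$
We have $\theta\alpha>1$ when $\alpha>1+\sqrt2$, and $\theta=1/2$ when $\alpha=1+\sqrt3$.

To handle rounding and nearly empty nodes, we compare *weights* $w(u)=L(u)+10$ instead of loads.

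**Procedure Relocate$(y,v)$**

1. Cut $y$ so that its left part has $\lfloor\theta L(y)\rfloor$ keys.
2. In the resulting sequence of $n+1$ ranges, merge $v$ with its left neighbor if $v$ is last, or if that neighbor exists and has weight at most $(\alpha-1)w(v)$. Otherwise, merge $v$ with its right neighbor.

This describes the new partition. Physically, $v$ hands over its keys and takes one part of $y$. If $v$ is merged with a part of $y$, only the boundary between $v$ and $y$ moves. In either case, at most $L(v)+L(y)$ keys move.

**Procedure AfterInsert$(u)$**

1. Find a node $v$ of minimum weight.
2. If $w(u)>\alpha w(v)$, call Relocate$(u,v)$.
3. Call FixEnd.

**Procedure AfterDelete$(u)$**

1. If $u$ has a right neighbor $z$ with $w(z)>\alpha w(u)$, move the smallest key of $z$ to $u$.
2. Otherwise, find a node $y$ of maximum weight. If $w(y)>(\alpha+1)w(u)$, call Relocate$(y,u)$.
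3. Call FixEnd.

**Procedure FixEnd**

1. If $w(N_{n-1})>(\alpha-1)w(N_n)$, equalize the loads of these two nodes, up to one key.

This is a threshold algorithm with $T(m)=\lfloor\alpha m+10(\alpha-1)\rfloor$. For $\alpha=1+\sqrt3$, it is a halving algorithm.

### 5.2 Analysis of the imbalance ratio

We show that the following invariants hold after every update. They hold initially, when all weights are equal.

> **(I1)** $w(x)\le(\alpha+1)\,w(x')$ for all nodes $x,x'$.
>
> **(I2)** $w(N_{i+1})\le\alpha\,w(N_i)$ for all $i<n$.
>
> **(I3)** $w(N_{n-1})\le(\alpha-1)\,w(N_n)$.

Invariant (I2) ensures that the right neighbor of a minimum-loaded node can absorb its keys. Invariant (I3) deals with the last node, which has no right neighbor.

The next lemma covers the relocations made after both kinds of updates.

**Lemma 5.** *Let $y\ne v$ be nodes and let $\mu$ be a real number. Suppose that:*

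- *(a) $w(v)\le\mu$ and $\alpha\mu<w(y)\le(\alpha+1)\mu+1$;*
- *(b) every other node has weight in $[\mu,(\alpha+1)\mu]$;*
- *(c) (I2) holds, except that $w(y)$ may exceed its bound by at most one;*
- *(d) $w(N_{n-1})\le(\alpha-1)w(N_n)+2$.*

*Then both parts cut by Relocate$(y,v)$ have weight at least $\theta w(y)$. After the procedure, all weights lie in $[\mu,(\alpha+1)\mu]$ and (I2) holds.*

**Proof.** Let $w_1,w_2$ be the weights of the left and right parts. Then
$$w_1\ge\theta L(y)+9\ge\theta w(y),\qquad w_2\ge(1-\theta)w(y)\ge\theta w(y).$$
Both exceed $\mu$, since $\theta\alpha\ge1$.

From $w(y)>\alpha w(v)\ge10\alpha$ we get $L(y)>14$. As $1/3<\theta\le1/2$, both parts are nonempty, and so
$$w_1,w_2\le w(y)-1\le(\alpha+1)\mu.$$
By (c), (I2) now holds between the left part and its left neighbor. It holds between the two parts because $\alpha w_1\ge w(y)>w_2$. It holds between the right part and its right neighbor because
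$$\alpha w_2>(1-\theta)\alpha^2\mu=(\alpha+1)\mu.$$
Thus the $n+1$ ranges satisfy (I2), and all except possibly $v$ have weight in $[\mu,(\alpha+1)\mu]$.

Now consider the merge. The merged weight is the sum of the two weights minus 10, so it is at least each of them. Hence it is at least $\mu$, and (I2) holds between the merged node and its right neighbor. It remains to check the upper bound on its weight, and (I2) on its left.

**Case 1: $v$ is merged with its left neighbor $x$.** By the rule of the procedure or by (d), $w(x)\le(\alpha-1)w(v)+2$. The merged weight is therefore at most $\alpha w(v)\le\alpha\mu$. The node to its left, if any, has weight at least $\mu$, so (I2) holds.

**Case 2: $v$ is merged with its right neighbor.** By (I2), the merged weight is at most $(\alpha+1)w(v)\le(\alpha+1)\mu$. If $v$ has a left neighbor $x$, the rule and (4) give
$$\alpha w(x)>\alpha(\alpha-1)w(v)\ge(\alpha+1)w(v).$$
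So (I2) holds here as well. ∎

**Lemma 6.** *If the invariants hold before an update, then (I1) and (I2) hold when FixEnd is called.*

**Proof.** Inserting or deleting one key preserves condition (d) of Lemma 5, by (I3) and $\alpha-1<2$. There are three cases.

**Case 1: an insertion into $u$.** Let $\mu=w(v)$, which is at least the previous minimum weight. If $w(u)\le\alpha\mu$, then (I1) and (I2) still hold. Otherwise, Lemma 5 applies with $y=u$.

**Case 2: a deletion from $u$, followed by moving a key from $z$.** The net effect on the loads is that $z$ loses one key. Let $k\ge10$ be the minimum weight before the deletion. The new weight $w'$ of $z$ exceeds $\alpha(k-1)-1$. Using $\alpha^2\ge2\alpha+1$, we get
$$\alpha w'>\alpha^2k-\alpha(\alpha+1)\ge(\alpha+1)k+\alpha(k-\alpha-1)\ge(\alpha+1)k.$$
No weight exceeds $(\alpha+1)k$, so the decrease at $z$ violates neither (I1) nor (I2).

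**Case 3: any other deletion from $u$.** The test in line 1 failed, so (I2) holds. If $w(y)\le(\alpha+1)w(u)$, then (I1) holds too.

Otherwise, let $\mu=w(y)/(\alpha+1)$. Then $w(u)<\mu$. All other weights are unchanged and lie in $[\mu,(\alpha+1)\mu]$, by the earlier (I1) and the choice of $y$. Lemma 5 applies with $v=u$. ∎

**Theorem 3.** *Let $n\ge2$ and $1+\sqrt2\le\alpha\le1+\sqrt3$. After every insertion or deletion, the algorithm satisfies*
$$Max\le(\alpha+1)\,Min+10\alpha.$$

**Proof.** We use induction on the updates. By Lemma 6, (I1) and (I2) hold when FixEnd is called. If it does nothing, (I3) holds as well.

Otherwise, the two new weights lie between the two old ones, so (I1) is preserved. The weight of $N_{n-1}$ does not increase, so (I2) is preserved on its left. The two new weights are at least 10 and differ by at most one, so they satisfy (I2) and (I3).

The stated bound is (I1) written in terms of loads. ∎

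**Corollary 1.** *For $n\ge300$, the best ratio of a threshold algorithm is exactly $2+\sqrt2$, and the best ratio of a halving algorithm is exactly $2+\sqrt3$. This holds with or without deletions.*

### 5.3 Cost of the algorithm

We use the potential method, as in [2, 4]. Their potential is based on the sum of squared loads, which a relocation can increase at our values of $\alpha$. We use a negative power instead, so that removing a light node pays for the step.

**Theorem 4.** *For every fixed $\alpha$ with $1+\sqrt2<\alpha\le1+\sqrt3$, the amortized cost of the algorithm is constant.*

**Proof.** Let $g=\min\{\theta\alpha,\,1.15\}>1$. Choose an integer $p$ with $g^p\ge4$, and put $K=20\cdot5^p$. With $\bar w$ denoting the average weight, define
$$\Phi=K\sum_{i=1}^n\frac{\bar w^{\,p+1}}{w(N_i)^p}.$$
Weights are at least 10 and satisfy (I1) up to a change of one key. Hence all weights, and $\bar w$, are within a factor 5 of one another.

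**Insertion and deletion.** The update, together with the possible move in line 1 of AfterDelete, costs at most 2. Its net effect is to change one weight by one. Along this change,
$$\left|\frac{\partial\Phi}{\partial w(N_j)}\right|
=K\left|\frac{p+1}{n}\sum_i\Big(\frac{\bar w}{w(N_i)}\Big)^p-p\Big(\frac{\bar w}{w(N_j)}\Big)^{p+1}\right|
\le K(p+1)5^{p+1}.$$
So the potential increases by at most a constant.

**Relocate.** The average weight is unchanged. The terms of $v$ and $y$ disappear. Two parts appear, each of weight at least $\theta w(y)\ge g\,w(v)$, and the range that absorbs $v$ does not get lighter. The potential therefore drops by at least
$$K\frac{\bar w^{\,p+1}}{w(v)^p}\Big(1-\frac2{g^p}\Big)\ge\frac{K\bar w}{2\cdot5^p}=10\,\bar w.$$
At most $L(v)+L(y)\le10\,\bar w$ keys move, so the drop pays for them.

**FixEnd.** Suppose that weights $a>(\alpha-1)b$ and $b$ are equalized. Both new weights are at least $(\alpha b-1)/2\ge1.15\,b$. The same calculation, with $b$ in place of $w(v)$, gives a drop of at least $10\,\bar w$. This pays for the keys moved.

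The total cost of $t$ updates is therefore at most $O(t)+\Phi_0-\Phi_t$. The initial weights are equal, so $\Phi_0=Kn\bar w_0$. By convexity,
$$\Phi_t\ge Kn\bar w_t\ge\Phi_0-Kt.$$
The total cost is $O(t)$. ∎

We have not optimized the constant. Our bound on it grows without limit as $\alpha$ approaches $1+\sqrt2$, and we do not know whether a threshold algorithm can achieve exactly $2+\sqrt2$ at constant amortized cost.

## 6 The cost in real networks

The algorithm uses the same global information as that of [2]: at most one query per update, for a minimum- or maximum-loaded node. All other tests compare neighboring loads. In particular, FixEnd can be needed only when the update has just changed one of the last two nodes, so that node can initiate the test.

An update changes at most five nodes. The skip-graph implementation of Ganesan et al. [4] supports each global query and each partition change with $O(\log n)$ messages, with high probability. The improvement in ratio therefore leaves the order of the communication cost unchanged.
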